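# A Short Analysis of Multi-Exchange Local Search for the Capacitated Facility Location Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the theorem of Zhang, Chen and Ye that multi-exchange local search, applied after scaling the service costs, has performance guarantee between $3+2\sqrt2-\epsilon$ and $3+2\sqrt2+\epsilon$ for the metric capacitated facility location problem with splittable demands. We keep their operations and use the exchange graph of Pál, Tardos and Wexler. One formula replaces the classification of the optimal facilities, and cutting a list at one element replaces the case analysis and the scheduling argument. Improving operations are found by solving two independent knapsack problems, so the running time is polynomial in $1/\epsilon$ as well as in the input size.

**Key words:** capacitated facility location, local search, approximation algorithm, exchange graph.

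## 1 Introduction

An instance of the capacitated facility location problem (CFLP) consists of a set $\mathcal F$ of $m$ facilities and a set $\mathcal D$ of clients. Facility $i$ has opening cost $f_i$ and capacity $u_i$. Client $j$ has demand $d_j$, which may be split among open facilities. Serving one unit of $j$ from $i$ costs $c_{ij}$, where $c$ is symmetric and obeys the triangle inequality on $\mathcal F\cup\mathcal D$. The goal is to serve all demand within the capacities at minimum opening and service cost. We assume that the data are non-negative rationals, that the total demand is positive, and that the instance is feasible.

Local search gave the first constant ratios for this problem. Korupolu, Plaxton and Rajaraman (1998) and Chudak and Williamson (1999) treated uniform capacities. For arbitrary capacities, Pál, Tardos and Wexler (2001) obtained 8.53, and Mahdian and Pál (2003) obtained 7.88. Zhang, Chen and Ye (2005) then introduced the multi-exchange operation. They proved the ratio $3+2\sqrt2+\epsilon$ and showed that it is tight for their algorithm. Angel, Thang and Regnault (2013) extended this ratio to universal facility location.

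Bansal, Garg and Gupta (2012, 2018) reached $5+\epsilon$ with different operations, which also use spare capacity to reassign other clients. Their 2018 analysis needs no multi-exchange. In the recent account by Dabas (2026), it classifies the nodes on both sides of the exchange graph, treats an exceptional node separately, and averages over operations to account for the extra reassignments.

This paper gives a simpler proof of the theorem of Zhang, Chen and Ye. Three steps make it short.

1. We divide twice the flow on an edge into the part that fits in the receiving facility and the part that does not. This replaces the division of facilities into weak and strong ones, and the feasibility and cost calculations for each kind.
2. We form the multi-exchanges at a facility by cutting an arbitrarily ordered list at one element. This replaces the heavy nodes, the three cases and the scheduling lemma of the original proof.
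3. We observe that the bound survives if an operation must pay for receiving facilities that are already open. The two halves of a multi-exchange can then be optimized independently. This replaces an enumeration of $m^{O(1/\epsilon)}$ subsets and the rounding of a linear program.

The framework is inherited. Lemmas 2 and 3 are known from Pál et al. (2001) and the earlier papers, and we prove them for completeness. Dominant nodes, and the idea of letting each node borrow from the next in a sorted list, are also due to Pál et al. Sorting by residual demand, doubling the flow where capacity allows, and using two multi-exchanges at one facility are ideas of Zhang et al. Cost scaling goes back to Charikar and Guha (1999).

Section 2 describes the algorithm, Section 3 proves the upper bound, and Section 4 gives the matching example. Section 5 contains final remarks.

## 2 Local search algorithm

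A *solution* is a set $S\subseteq\mathcal F$ with enough capacity for the total demand. It comes with a cheapest allocation $(x_{ij})$, which is found by linear programming. We write $C_f(S)$ and $C_s(S)$ for its facility and service costs, and $C(S)$ for their sum. Facility $i$ has *load* $x_i=\sum_j x_{ij}$, which is zero if $i\notin S$, and *free capacity* $\bar u_i=u_i-x_i$. For a quantity $w$ indexed by facilities, $w(A)$ means $\sum_{i\in A}w_i$.

The operations are those of Zhang et al.

- $\mathbf{add}(t)$ opens $t\notin S$. Its cost is $C(S\cup\{t\})-C(S)$.

- $\mathbf{multi}(r,R,t,T)$ closes a *leader* $r\in S$ and a set $R\subseteq S\setminus\{r\}$ of *followers*. It sends their loads to a *hub* $t$ and a set $T\not\ni t$, together called the *receivers*. Receivers may already be open, but may not lie in $R\cup\{r\}$. Each follower sends its whole load to the hub. The leader divides its load among the receivers, sending $z_i\ge0$ to $i$. No receiver $i$ may get more than $\bar u_i$. The cost is
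$$
f\big((T\cup\{t\})\setminus S\big)-f(R\cup\{r\})+\Big(\sum_{s\in R}c_{st}x_s+\sum_{i\in T\cup\{t\}}c_{ri}z_i\Big).
$$
We call the last term the *transfer cost*.

The operations $\mathbf{open}$ and $\mathbf{close}$ of Pál et al. correspond to $T=\emptyset$ and $R=\emptyset$. By the triangle inequality, an operation changes $C(S)$ by at most its cost. A solution is a *local optimum* if no operation has negative cost.

The *gross cost* of a multi-exchange is its cost plus $f((T\cup\{t\})\cap S)$, so it charges for every receiver. For $\tau\ge 0$, call $S$ *$\tau$-stable* if every $\mathbf{add}$ has cost at least $-\tau$ and every $\mathbf{multi}$ has gross cost at least $-\tau$. A solution in which no operation has cost below $-\tau$ is $\tau$-stable. In particular, local optima are $0$-stable.

**Lemma 1.** *Given $S$ and a rational $\tau>0$, one can either find an operation of cost less than $-\tau/2$ or certify that $S$ is $\tau$-stable, in time polynomial in the input size and $C(S)/\tau$.*

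*Proof.* The $\mathbf{add}$ operations are evaluated directly. Suppose that some $\mathbf{multi}(r,R,t,T)$ has gross cost less than $-\tau$. Its gross cost is
$$
f_t-f_r+c_{rt}\big(x_r-z(T)\big)+\sum_{s\in R}(c_{st}x_s-f_s)+\sum_{i\in T}(f_i+c_{ri}z_i), \tag{1}
$$
and the capacity constraint at its hub is
$$
x(R)+x_r-z(T)\le\bar u_t. \tag{2}
$$
Round each term of the two sums in (1) up to a multiple of $\eta=\tau/(2m)$, and let $\alpha$ and $\beta$ be the rounded sums. Rounding adds at most $\tau/2$ in total. Since (1) is negative and $f(R\cup\{r\})\le C(S)$, both $|\alpha|$ and $\beta$ are at most $C(S)+\tau$. We can therefore try all values of $r,t,\alpha,\beta$. For each choice we solve two separate problems:

- Minimize $x(R')$ over the sets $R'\subseteq S\setminus\{r,t\}$ whose rounded first sum is at most $\alpha$.
- Maximize $z'(T')$ over the sets $T'\subseteq\mathcal F\setminus\{r,t\}$ and amounts $0\le z'_i\le\bar u_i$ whose rounded second sum is at most $\beta$.

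In the first problem only negative terms are useful, and they total at least $-C(S)$. In the second, each term is a multiple of $\eta$ in $[0,\beta]$, and for each value only the largest possible $z_i'$ matters. So both are solved by the usual knapsack dynamic program, whose states are the rounded partial sums (as in Ibarra and Kim 1975). If $z'(T')>x_r$, decrease the amounts until $z'(T')=x_r$.

For the correct choice, $x(R')\le x(R)$ and $z'(T')\ge z(T)$. Hence the primed data satisfy (2) and make (1) less than $-\tau/2$. It remains to make the sets disjoint, so delete each $s\in R'\cap T'$ from $R'$. This preserves (2) and raises (1) by at most $f_s$. But $s$ is an open receiver, so the cost of the operation omits the charge $f_s$ that the gross cost includes. We thus obtain an operation of cost less than $-\tau/2$.

Consequently, if neither an $\mathbf{add}$ nor any feasible candidate above has cost less than $-\tau/2$, then $S$ is $\tau$-stable. ∎

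Fix a rational $\theta\in(0,1)$. The algorithm starts from any solution. It repeatedly applies Lemma 1 with $\tau=\theta C(S)/m$, performs the operation found, and recomputes the allocation. It stops when $S$ is certified to be $\tau$-stable or when $C(S)=0$.

Each step multiplies $C(S)$ by at most $1-\theta/(2m)$. Every positive value of $C$ is the value of a linear program with the input data, so its logarithm is polynomially bounded in absolute value. This proves the following.

**Theorem 1.** *In time polynomial in the input size and $1/\theta$, the algorithm returns a solution $S$ that is $\tau$-stable for $\tau=\theta C(S)/m$.*

## 3 Analysis of the algorithm

Let $S$ be $\tau$-stable, and let $S^*$ be any solution, with allocation $x^*$. We bound the service cost of $S$ first and then its facility cost.

Regard $x-x^*$ as a flow between facilities and clients. It sends $x_{ij}-x^*_{ij}$ from $i$ to $j$ if this is positive, and $x^*_{ij}-x_{ij}$ from $j$ to $i$ otherwise. The net outflow is zero at a client and $x_i-x_i^*$ at a facility $i$. Decompose the flow into cycles and paths, each path running from a facility with positive net outflow to one with negative net outflow. Every path ends in $S^*$.

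**Lemma 2.** $C_s(S)\le C_s(S^*)+f(S^*\setminus S)+m\tau$.

*Proof.* To *switch* a path or cycle is to move $x$ towards $x^*$ along its arcs, by the amount it carries. Switching any collection of them gives an allocation whose loads lie between those of $x$ and $x^*$, and which therefore respects the capacities. The changes in service cost are additive, and their total is $C_s(S^*)-C_s(S)$.

A facility outside $S$ has no outgoing arc, so it meets only the paths that end there. Switching the paths that end at $t\in S^*\setminus S$ thus gives an allocation for $S\cup\{t\}$. By stability, the service cost changes by at least $-f_t-\tau$. Switching all the cycles and all the paths that end in $S$ gives an allocation for $S$, so this change is non-negative. Summing these bounds proves the lemma. ∎

Call the facilities in $S\setminus S^*$ *sources* and those in $S^*$ *sinks*.

**Lemma 3.** *There are amounts $y_{st}\ge0$, for sources $s$ and sinks $t$, whose support is a forest and which satisfy*
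$$
\sum_t y_{st}=x_s,\qquad \sum_s y_{st}\le\bar u_t,\qquad \sum_{s,t}c_{st}y_{st}\le C_s(S)+C_s(S^*).
$$

*Proof.* Let $y_{st}$ be the total flow on the paths from $s$ to $t$. The paths leaving a source $s$ carry $x_s$. Those ending at $t$ carry $\max\{0,x_t^*-x_t\}\le\bar u_t$. By the triangle inequality, $y$ costs at most $\sum_{i,j}c_{ij}|x_{ij}-x^*_{ij}|\le C_s(S)+C_s(S^*)$.

While the support contains a cycle, alternately raise and lower $y$ around it, in a direction that does not increase the cost, until an entry vanishes. ∎

This forest is the exchange graph. The next lemma turns it into operations, each of which is applied to $S$ itself.

**Lemma 4.** *There is a family of multi-exchanges, closing only sources and using only sinks as receivers, such that*

*(i) each source is closed exactly once;*

*(ii) each sink is a receiver at most three times;*

*(iii) the total transfer cost is at most $2\sum_{s,t}c_{st}y_{st}$.*

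*Proof.* We may assume that there is a source. Add source–sink edges of flow zero to make the forest a tree, and root it at a sink. Let $K(v)$ be the set of children of $v$, and let $y_v$ be the flow on the edge above $v$, with $y_v=0$ at the root. For sources $s$ and sinks $t$,
$$
x_s=y_s+y(K(s)),\qquad y_t+y(K(t))\le\bar u_t. \tag{3}
$$

For each sink $t$, divide $2y_t$ into two allowances,
$$
p_t=\min\{2y_t,\bar u_t\},\qquad q_t=2y_t-p_t.
$$
Both are at most $\bar u_t$, and $p_t\ge y_t$. The first is reserved for the parent of $t$, and the second may be lent to a sibling of that parent. Define the *excess* of a source $s$ by
$$
e_s=\max\{0,\ x_s-p(K(s))\}\le y_s.
$$
Whenever $s$ is a leader, it sends $x_s-e_s$ to its children within their allowances $p$. We only have to say where its excess goes.

Call $s$ *dominant* if $x_s\le2y_s$. If $s$ is not dominant, then (3) gives $x_s<2y(K(s))=p(K(s))+q(K(s))$, so
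$$
e_s\le q(K(s)). \tag{4}
$$

For each sink $t$ that has children, we close these children in two steps. Apart from the hub in Step 2, only facilities that get a positive amount are made receivers.

*Step 1.* List the non-dominant children of $t$ as $s_1,\dots,s_k$ in non-decreasing order of excess. For $i<k$, let $s_i$ lead an operation without followers, in which its excess goes to $K(s_{i+1})$ within the allowances $q$. This is possible because $e_{s_i}\le e_{s_{i+1}}\le q(K(s_{i+1}))$ by (4). The sets $K(s_i)$ and $K(s_{i+1})$ are disjoint, so the capacities are respected. There is a receiver since $x_{s_i}>0$, and any receiver can serve as the hub.

*Step 2.* Let $r=s_k$, or let $r$ be any child of $t$ if $k=0$. Let $N$ be the set of dominant children of $t$ other than $r$. We close $r$ and $N$ by operations with hub $t$, in which the leader sends its excess to $t$. A leader $s$ then takes at most $y_s$ of the capacity of $t$, and a follower $s\in N$ takes $x_s\le2y_s$. Put $L=\bar u_t-y_r$. By (3),
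$$
y(N)\le L-y_t. \tag{5}
$$

If $2y(N)\le L$, let $r$ lead with followers $N$. Otherwise list $N$ in any order, and let $g$ be the first element at which the running total of $2y_s$ exceeds $L$. The elements before $g$ and those after $g$ form two sets. Each has total at most $L$, the latter because $2y(N)\le 2L$. Name them $N_1$ and $N_2$ so that $y(N_1)\le y(N_2)$. Then
$$
y_g+2y(N_1)\le y(N)\le\bar u_t,\qquad y_r+2y(N_2)\le y_r+L=\bar u_t.
$$
So we can let $g$ lead $N_1$ and let $r$ lead $N_2$.

Property (i) now holds, since every source is a child of exactly one sink.

For (ii), a sink $t$ is a receiver at most once through $p_t$, at most once through $q_t$, and at most twice in its own Step 2. If Step 2 uses two operations, then (5) gives $L<2y(N)\le2L-2y_t$. Hence $2y_t<L\le\bar u_t$, and so $q_t=0$. Thus $t$ is a receiver at most three times.

For (iii), route every transfer along the tree. By the triangle inequality, it suffices to show that the edge above each node $v$ carries at most $2y_v$ in total. The edge above a sink $t$ carries at most $p_t+q_t=2y_t$. The edge above a follower $s$ carries only $x_s\le2y_s$. The edge above a leader $s$ carries its excess upwards and possibly the excess of its predecessor in Step 1 downwards. These total at most $2e_s\le2y_s$. ∎

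**Theorem 2.** *If $S$ is $\tau$-stable and $S^*$ is any solution, then*
$$
C_s(S)\le C_f(S^*)+C_s(S^*)+m\tau,\qquad C_f(S)\le5C_f(S^*)+4C_s(S^*)+3m\tau.
$$
*In particular, every local optimum satisfies $C(S)\le6C_f(S^*)+5C_s(S^*)$.*

*Proof.* The first bound follows from Lemma 2. The family in Lemma 4 has at most $m$ operations, each of gross cost at least $-\tau$. Summing over them and applying Lemmas 3 and 2 gives
$$
\begin{aligned}
f(S\setminus S^*)&\le3f(S^*)+2C_s(S)+2C_s(S^*)+m\tau\\
&\le3f(S^*)+2f(S^*\setminus S)+4C_s(S^*)+3m\tau.
\end{aligned}
$$
Add $f(S\cap S^*)$ to both sides to get the second bound. ∎

Now multiply all service costs by $\delta\ge1$, run the algorithm on the scaled instance, and let $S^*$ be optimal for the original instance. In terms of the original costs, Theorems 1 and 2 give
$$
\delta C_s(S)\le C_f(S^*)+\delta C_s(S^*)+m\tau,\qquad C_f(S)\le5C_f(S^*)+4\delta C_s(S^*)+3m\tau,
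$$
where $m\tau\le\theta\delta C(S)$. Dividing the first inequality by $\delta$ and adding the second, we obtain
$$
(1-4\theta\delta)\,C(S)\le\max\{5+1/\delta,\ 4\delta+1\}\,C(S^*).
$$
At $\delta=(1+\sqrt2)/2$, both entries of the maximum equal $3+2\sqrt2$. Take $\theta$ to be a sufficiently small constant multiple of $\epsilon$, and take a rational $\delta$ within $\theta$ of this value.

**Corollary 1.** *For every $\epsilon\in(0,1)$, multi-exchange local search with scaled service costs approximates the CFLP within $3+2\sqrt2+\epsilon$, in time polynomial in the input size and $1/\epsilon$.*

## 4 A tight example

We use the example of Zhang et al., reduced to unit demands. The scaled metric is a star with $k\ge2$ rays of length 2. At the center is a facility of cost 4 and capacity $k$. Each ray has a unit client at its midpoint and another at its tip. Each tip also holds a *large* facility, of cost 4 and capacity 2, and a *small* facility, of cost 0 and capacity 1.

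Let $S$ consist of the $k$ large facilities, each serving the two clients on its ray. Every client is served by a nearest facility, so no $\mathbf{add}$ has negative cost.

Consider a multi-exchange. Each follower saves 4 and sends two units to the hub. Only the center has that much free capacity, so this transfer costs 4. The leader also saves 4, but the small facility at its tip takes at most one of its two units. The rest of its load either uses the center, which costs 4 to open, or travels distance 4 to other tips. So no multi-exchange has negative cost. Hence $S$ is a local optimum, and the algorithm stops at once if it starts there.

In the original costs, $C(S)=4k+k/\delta$. Opening the center and the small facilities instead costs $4+k/\delta$. As $k\to\infty$, the ratio tends to $4\delta+1$, which is $3+2\sqrt2$ at $\delta=(1+\sqrt2)/2$. With $\delta$ chosen as in Corollary 1, the performance guarantee is therefore at least $3+2\sqrt2-\epsilon$.

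## 5 Final remarks

Theorem 2 depends only on stability, so it applies to the algorithm of Zhang et al. however the operations are searched. The search in Lemma 1 differs from theirs. It may overlook an improvement that is profitable only because its receivers are already open, and Theorem 2 shows that this does not affect the guarantee.

Each operation in Step 2 of Lemma 4 can be split into an $\mathbf{open}$ and a $\mathbf{close}$ with the same transfers. This adds at most two uses of each sink. The lemma therefore also gives a family of $\mathbf{open}$ and $\mathbf{close}$ operations that uses each sink at most five times and satisfies (i) and (iii). This is the count used by Bansal, Garg and Gupta (2018); see Lemma 4.1 of Dabas (2026). Their ratio $5+\epsilon$ also relies on their modified operations, and we neither reprove nor improve it here.
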